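# Likelihood and Fisher Information as Inputs: Sharp Limits of Bias Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Yano recently removed the $n^{-1}$ bias in parameter estimation using the invariant measure of a diffusion built from the likelihood and the Fisher information alone. We ask how small the bias of any estimator built from these inputs can be. For regular i.i.d. models the answer is $n^{-2}$ in every dimension, and the invariant mean attains this order under Yano's localization assumption. Adding the dual connections, or finitely many derivatives of the precontrast on the diagonal, changes nothing.

Adding the whole precontrast changes nothing in dimension $\mathrm p\ge2$. For a scalar parameter it lowers the optimal bias to exactly $n^{-3}$, at an unavoidable loss of first-order efficiency.

More generally, given the first $k$ moments of the score process, the bias cannot be of smaller order than $n^{-(k+1+\lfloor k/\mathrm p\rfloor)}$. This bound is attained when $k<\mathrm p$ and when $\mathrm p=1$. In the remaining cases we attain the exponent $k+1+\lfloor k/(4\mathrm p)\rfloor$. The lower bounds hold for arbitrary measurable estimators with values in the parameter space.

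## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $p_\theta$, where $\theta$ lies in a compact ball $\Theta\subset\mathbb R^{\mathrm p}$. Write $\ell_n$ for the log likelihood and $g$ for the Fisher information of one observation. Yano [22] introduced the reflected diffusion

$$
d\theta_t=\tfrac12\,g^{-1}(\theta_t)\,\partial\ell_n(\theta_t)\,dt+g^{-1/2}(\theta_t)\,dW_t-\mathbf n(\theta_t)\,dK_t ,
\tag{1.1}
$$

where $\mathbf n$ is the outward $g$-unit normal and $K$ is the boundary local time. That paper shows that the mean of the invariant measure has bias $o(n^{-1})$, even when no prior achieves this.

The data enter (1.1) only through the one-form $\Psi_n=-n^{-1}d\ell_n$, and the model enters only through $g$. The other corrections in the likelihood setting of [22] also use connections. Like $g$, these are obtained by differentiating the precontrast

$$
\Psi^\theta(t)=\mathbb E_\theta[\Psi_1(t)]
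\tag{1.2}
$$

on the diagonal $t=\theta$; see Henmi and Matsuzoe [11]. If the whole model may be used, iterating the bootstrap removes any fixed number of terms of the bias [9]. This suggests the question studied here: *how far can the bias be reduced using only the inputs of* [22]?

We give an estimator the function $\Psi_n$, the sample size, and specified side information about the model. We allow it to depend on these in any measurable way. The least order of bias that can be guaranteed over regular models is as follows.

| Side information | $\mathrm p=1$ | $\mathrm p\ge2$ |
|---|---|---|
| none | $n^{-1}$ | $n^{-1}$ |
| Fisher information | $n^{-2}$ | $n^{-2}$ |
| Fisher information and finitely many further derivatives of (1.2) on the diagonal | $n^{-2}$ | $n^{-2}$ |
| the whole precontrast | $n^{-3}$ | $n^{-2}$ |
| the first $k$ moments of the score process | $n^{-2k-1}$ | $n^{-k-1}$ if $k<\mathrm p$ |

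Thus no other choice of drift, temperature or loss built from these geometric quantities improves on the order $n^{-2}$. An improvement using the precontrast is possible only for a scalar parameter. It must use more than a finite jet on the diagonal, and it must give up efficiency.

A sequential example, which is not used in the proofs, explains the table. Observe a Brownian motion with drift $\theta$ up to a stopping time $V$, and let $S$ be its final value. Suppose that $\mathbb E_\theta V=n$ and $\operatorname{Var}_\theta V=n\gamma^2(\theta)$, so that $\gamma$ is essentially Efron's curvature [7]. The maximum likelihood estimator $S/V$ has bias
$$
\partial_\theta\mathbb E_\theta[1/V]\approx n^{-2}\,\partial_\theta\gamma^2 .
$$
One likelihood function provides an estimate of $\gamma^2$ at the true value, but no evident estimate of its derivative. This suggests a barrier at $n^{-2}$. However, Wald's identity shows that $(V/n)(S/V)$ is exactly unbiased. Weighting by the observed information can therefore pass the apparent barrier, and a lower bound must account for every such device. In dimension $\mathrm p$ the weights that work are powers of a determinant of degree $\mathrm p$. This is the source of the term $\lfloor k/\mathrm p\rfloor$ in our general bound.

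We now compare these results with earlier work. The corrections of Cox and Snell [5] and Firth [8] remove the $n^{-1}$ term using expected log-likelihood derivatives. So do the priors of Hartigan [10] and of Sakai, Matsuda and Kubokawa [15]. Subtracting further terms of the classical expansion [16] gives bias $O(n^{-k-1})$ from $k$ moments of the score process. For a scalar parameter we obtain $O(n^{-2k-1})$ from the same information and show that this is best possible. Empirical adjustments [12] and corrections by U-statistics [3] use the individual observations, and so lie outside our class.

It is well known that bias and coverage depend on the stopping rule, in tension with the likelihood principle. See Whitehead [20], Coad and Woodroofe [4], Pierce and Peters [14] and Sweeting [19]. The first row of the table is a fixed-sample version of this fact. Known impossibility results for unbiased estimation, such as [6, 13], concern one fully specified model. We know of no earlier lower bounds corresponding to the other rows.

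Several tools are classical. Testing expansions against smooth functions of the parameter goes back to Stein [18] and Woodroofe [21]. The use of the Nullstellensatz for overdetermined systems is as in Smith [17]. Our scalar estimator uses the identities of Bartlett [1] and the symmetry of the matrix of Bhattacharyya [2].

Section 2 defines the estimators under consideration, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 contains the remaining proofs.

## 2 Statistical Setup

### 2.1 Models and assumptions

Let $\Theta$ and $\Theta_0$ be the closed balls in $\mathbb R^{\mathrm p}$ with center $0$ and radii $1$ and $1/2$. A *model* is a family of positive densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$, smooth in $\theta$ on a neighborhood of $\Theta$. Write $l_\alpha(t)=\partial^\alpha\log p_t(X_1)$. A family $\mathcal F$ of models is *regular* if it satisfies the following assumptions.

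**Assumption [R1].** For all $j,r\ge1$,
$$
\sup_{\mathcal F}\int\sup_{\theta\in\Theta}p_\theta(x)\Big\{1+\max_{1\le|\alpha|\le j}\sup_{t\in\Theta}|\partial^\alpha\log p_t(x)|\Big\}^r\nu(dx)<\infty .
$$

**Assumption [R2].** There is $c>0$ such that $\mathbb E_\theta\log(p_\theta/p_t)\ge c|\theta-t|^2$ for every model in $\mathcal F$ and all $\theta,t\in\Theta$.

Assumption [R1] justifies differentiation under expectations. Assumption [R2] makes $g$ uniformly positive definite.

### 2.2 Side information

For $r\ge2$, let $\mathsf J_r$ be the collection of functions
$$
\theta\longmapsto\mathbb E_\theta[l_\alpha(\theta)],\qquad 2\le|\alpha|\le r .
$$
Differentiating along the diagonal shows that $\mathsf J_r$ determines all derivatives of the precontrast of order less than $r$ at $t=\theta$. Thus $\mathsf J_2$ is the Fisher metric, and $\mathsf J_3$ also gives the connections $D^{(\pm1)}$ of [22].

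For $k\ge0$, let $\mathsf M_k$ be the collection of functions
$$
(\theta,t_1,\dots,t_j)\longmapsto\mathbb E_\theta[\Psi_1(t_1)\otimes\cdots\otimes\Psi_1(t_j)],\qquad 1\le j\le k .
$$
Thus $\mathsf M_0$ is empty, and $\mathsf M_1$ is the precontrast, which determines every $\mathsf J_r$.

### 2.3 Rules and their order

**Definition 2.1.** Let $\mathsf S$ be $\mathsf J_r$ or $\mathsf M_k$. A *rule based on* $\mathsf S$ assigns to each value of $\mathsf S$ a sequence of measurable maps $\Psi_n\mapsto T_n(\Psi_n)\in\Theta$. It has *order* $e$ if, for every regular family $\mathcal F$,
$$
\sup_{\mathcal F}\sup_{\theta\in\Theta_0}\big|\mathbb E_\theta T_n-\theta\big|=O(n^{-e}).
$$
We write $e(\mathsf S)$ for the supremum of the orders of rules based on $\mathsf S$.

Randomized rules need not be considered, since averaging over the randomization preserves the bias.

## 3 Limits of Bias Reduction

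### 3.1 Lower and upper bounds

**Theorem 3.1.** Let $(\mathsf S,e)$ be either $(\mathsf M_k,\;k+1+\lfloor k/\mathrm p\rfloor)$ or $(\mathsf J_r,\;2)$. There is a regular family of curved exponential models $\{P_{\lambda,\theta}:\theta\in\Theta\}$, indexed by $\lambda$ in an open Euclidean ball $\Lambda$, with the following properties. The value of $\mathsf S$ does not depend on $\lambda$, and for every nonempty open $U\subset\Lambda\times\Theta_0$,
$$
\liminf_{n\to\infty}\;n^{e}\,\inf_T\int_U\big|\mathbb E_{\lambda,\theta}T(\Psi_n)-\theta\big|\,d\lambda\,d\theta>0 .
\tag{3.1}
$$
The infimum is over all measurable maps $T$ with values in $\Theta$.

**Theorem 3.2.**

(i) There is a rule of order $2$ based on $\mathsf J_2$.

(ii) There is a rule of order $k+1+\lfloor k/(4\mathrm p)\rfloor$ based on $\mathsf M_k$.

(iii) If $\mathrm p=1$, there is a rule of order $2k+1$ based on $\mathsf M_k$.

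Together the two theorems give the table in the introduction.

**Corollary 3.3.** We have $e(\mathsf J_r)=2$ for all $r\ge2$ and $\mathrm p\ge1$. Moreover,
$$
e(\mathsf M_k)=k+1+\lfloor k/\mathrm p\rfloor\qquad\text{if }k<\mathrm p\text{ or }\mathrm p=1 .
$$

This covers $k\le1$ in every dimension, and so answers the question of the introduction completely. For $2\le\mathrm p\le k$ we do not determine $e(\mathsf M_k)$ exactly. There we show only that its excess over $k+1$ lies between $\lfloor k/(4\mathrm p)\rfloor$ and $\lfloor k/\mathrm p\rfloor$.

The lower bound does not depend on requiring uniformity over models.

**Corollary 3.4.** Let $(\mathsf S,e)$ be as in Theorem 3.1, and let $\varepsilon_n\downarrow0$. For every rule based on $\mathsf S$ there are a single regular model and a point $\theta\in\Theta_0$ at which the bias is not $O(\varepsilon_nn^{-e})$.

### 3.2 The invariant mean and efficiency

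Let $\mu_n$ be the invariant probability measure of (1.1). The localization assumption [A2] of [22] at $\theta$ says that, for some $\kappa\in(0,1)$, the expected $\mu_n$-mass outside the ball of radius $n^{-\kappa/2}$ about $\theta$ decays faster than every power of $n$.

**Proposition 3.5.** Suppose that this assumption holds at $\theta\in\Theta_0$ in a regular model. Then
$$
\mathbb E_\theta\Big[\int_\Theta\vartheta\,\mu_n(d\vartheta)\Big]-\theta=O(n^{-2}).
$$

The invariant mean therefore has the least order of bias that its inputs permit. The next result shows what it costs to do better with the precontrast.

**Proposition 3.6.** Let $\mathrm p=1$. There is a regular family with a common precontrast such that any estimators $T_n(\Psi_n)\in\Theta$ whose bias is $o(n^{-2})$, uniformly over the family and $\Theta_0$, satisfy
$$
\liminf_{n\to\infty}\;\sup_{\lambda,\;\theta\in\Theta_0}\;n\,g(\theta)\,\mathbb E_{\lambda,\theta}(T_n-\theta)^2>1 .
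$$

## 4 Proof of Theorem 3.1

We construct models that share their likelihood function. In these models the expectation of any estimator satisfies a system of differential relations in $(\lambda,\theta)$. If the bias for a target $f(\theta)$ is too small, the relations confine $f$ to a finite-dimensional space.

### 4.1 Models with a common likelihood

Fix $m\ge2$, and put $\eta(\theta)=(\theta^\alpha)_{1\le|\alpha|\le m}\in\mathbb R^d$. For $\zeta\in\mathbb R^d$, let $t\in\mathbb R^{\mathrm p}$ consist of the coordinates with $|\alpha|=1$, and set
$$
s_\alpha=\zeta_\alpha-t^\alpha,\qquad 2\le|\alpha|\le m .
$$
Then $\eta(\mathbb R^{\mathrm p})=\{s=0\}$. Fix a finite set $\mathcal Q$ of polynomials vanishing there, and put $L=2e+6$. Let $\{P_a\}$ be the products $Q\zeta^\gamma$ with $Q\in\mathcal Q$ and $|\gamma|\le L$.

Let $\phi_b$ denote the density of $N(0,bI_d)$, and define
$$
\rho_\lambda=\phi_1+\sum_a\lambda_a\,P_a(-\partial)\phi_{1/2}.
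$$
For $\lambda$ in a small ball $\Lambda$ about $0$, we have $\phi_1/2\le\rho_\lambda\le2\phi_1$. Let $\nu_\lambda$ be the convolution of $N(0,I_d)$ with the compound Poisson law of intensity $\rho_\lambda$. Its cumulant generating function is
$$
K_\lambda(\zeta)=\tfrac12|\zeta|^2+e^{|\zeta|^2/2}-1+\sum_a\lambda_aF_a(\zeta),
\qquad F_a(\zeta)=P_a(\zeta)e^{|\zeta|^2/4}.
$$
Since $K_\lambda\circ\eta=K_0\circ\eta$,
$$
P_{\lambda,\theta}(dx)=\exp\{\eta(\theta)\cdot x-K_0(\eta(\theta))\}\,\nu_\lambda(dx)
$$
is a probability measure.

On bounded parameter sets, [R1] holds because the $\nu_\lambda$ have uniformly bounded exponential moments of each order. Assumption [R2] holds because $\partial^2K_\lambda\ge I_d$. Finally, $\Psi_n$ is a function of $S=X_1+\dots+X_n$, and this function does not depend on $\lambda$.

### 4.2 Two differentiation rules

Let $T_n$ be measurable functions of $S$ with $|T_n|\le1$, and set
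$$
u(x)=\mathbb E_{\lambda,\theta}T_n(S+x).
$$
We may write $S=n\eta(\theta)+\sqrt n\,N+S'$. Here $N$ is standard normal, and $S'$ is an independent compound Poisson vector with intensity $ne^{\eta(\theta)\cdot z}\rho_\lambda(z)$. Gaussian smoothing gives
$$
\sup_x|\partial^\gamma u(x)|\le C_\gamma\, n^{-|\gamma|/2}.
\tag{4.1}
$$

Let $\mathcal R$ be the ring of formal power series $G=\sum_\gamma G_\gamma(\lambda,\theta)y^\gamma$ in $y\in\mathbb R^d$ with smooth coefficients. A smooth function of $\zeta$ is regarded as an element of $\mathcal R$ by substituting $\zeta=\eta(\theta)+y$. Define
$$
\langle G\rangle=\sum_{|\gamma|\le L}G_\gamma\,\partial^\gamma u(0),
\qquad
\nabla_iG=\sum_\gamma(\partial_{\theta^i}G_\gamma)\,y^\gamma,
$$
and
$$
\sigma_i=\nabla_i\{K_\lambda(\eta(\theta)+y)-K_\lambda(\eta(\theta))\}.
$$
In particular, $\langle1\rangle=\mathbb E_{\lambda,\theta}T_n$.

Put $v=t-\theta$, which is the vector of the first $\mathrm p$ coordinates of $y$. Then $(s,v)$ is a coordinate system at $y=0$, and
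$$
\nabla_iv=0,\qquad \nabla_is_\alpha=\partial_{\theta^i}\{\theta^\alpha-(\theta+v)^\alpha\}.
\tag{4.2}
$$
Let $\mathfrak m$ be the ideal generated by the $s_\alpha$, and let $\mathfrak n$ be the ideal of series without constant term. Note that $\sigma_i\in\mathfrak n$.

**Lemma 4.1.** For every $G\in\mathcal R$, locally uniformly in $(\lambda,\theta)$,
$$
\partial_{\lambda_a}\langle1\rangle=n\langle F_a\rangle+O(n^{-e-2}),
\tag{4.3}
$$
$$
\partial_{\theta^i}\langle G\rangle=\langle\nabla_iG\rangle+n\langle\sigma_iG\rangle+O(n^{-e-2}).
\tag{4.4}
$$

*Proof.* Differentiating the Gaussian mean and the Poisson intensity gives
$$
\partial_{\lambda_a}u(x)=n\int\{u(x+z)-u(x)\}\,e^{\eta\cdot z}\,\partial_{\lambda_a}\rho_\lambda(z)\,dz,
$$
$$
\partial_{\theta^i}u(x)=n\,\partial_i\eta\cdot\partial_xu(x)+n\int\{u(x+z)-u(x)\}\,(\partial_i\eta\cdot z)\,e^{\eta\cdot z}\rho_\lambda(z)\,dz .
$$
Apply $\partial_x^\gamma$, set $x=0$, and expand in $z$, keeping the derivatives of $u$ of total order at most $L$. The resulting coefficients are those of $y^\gamma F_a$ and $y^\gamma\sigma_i$, respectively; here we use $F_a(\eta(\theta))=0$. By (4.1), the remainders are $O(n^{1-(L+1)/2})$. The product rule gives (4.4) for general $G$. ∎

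Let $\Lambda'\subset\Lambda$ be open, let $O\subset\mathbb R^{\mathrm p}$ be an open cube, and let $f$ be smooth. For the rest of this section, $R_n=o(\varepsilon_n)$ means that $R_n/\varepsilon_n\to0$ *in the sense of distributions* on $\Lambda'\times O$, along a fixed subsequence. This relation is preserved by differentiation and by multiplication by smooth functions. We study the hypothesis
$$
\langle1\rangle-f(\theta)=o(n^{-e}).
\tag{4.5}
$$
We say that an ideal is $o(\varepsilon_n)$ if $\langle G\rangle=o(\varepsilon_n)$ for each of its elements.

**Lemma 4.2.**

(i) Under (4.5), the ideal generated by $\mathcal Q$ is $o(n^{-e-1})$.

(ii) If an ideal $\mathfrak a$ is $o(n^{-j})$ with $j\le e+1$, then the ideal generated by $\mathfrak a$ and all $\nabla_i\mathfrak a$ is $o(n^{1-j})$.

*Proof.* Let $G=HQ$ with $H\in\mathcal R$ and $Q\in\mathcal Q$. Replace $He^{-|\zeta|^2/4}$ by its Taylor polynomial of degree $L$. This shows that $G$ agrees up to order $L$ with $\sum_ac_a(\lambda,\theta)F_a$ for smooth $c_a$. Since $f$ does not depend on $\lambda$, (4.3) and (4.5) give (i).

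For (ii), let $G\in\mathfrak a$. Then $\sigma_iG\in\mathfrak a$, so (4.4) gives $\langle\nabla_iG\rangle=o(n^{1-j})$. Now use $H\nabla_iG=\nabla_i(HG)-G\nabla_iH$. ∎

### 4.3 An algebraic lemma

In this subsection and the next, $m=2$ and $q=\lfloor k/\mathrm p\rfloor$. We regard $s$ as a symmetric matrix. For $a\in\mathbb R^{\mathrm p}$ put $\nabla_a=\sum_i a^i\nabla_i$. By (4.2), for every symmetric matrix $A$,
$$
\nabla_a\big(\tfrac12\operatorname{tr}As\big)=-(Aa)\cdot v .
\tag{4.6}
$$

Let $E_{i,b}$ be the real span of the monomials of degree $i$ in $s$ and degree $b$ in $v$, with $E_{i,b}=0$ for $i<0$. Set
$$
E_j=\bigoplus_{0\le b\le q+1}E_{j-b,b},\qquad E_j'=\bigoplus_{0\le b\le q}E_{j-b,b}.
$$
Then $\nabla_aE_j'\subset E_j$.

**Lemma 4.3.**

(i) For $i\ge1$, the spaces $\nabla_aE_{i,b}$, $a\in\mathbb R^{\mathrm p}$, together span $E_{i-1,b+1}$.

(ii) Let $0\le j\le k$ and $\omega\in\mathbb C^{\mathrm p}\setminus\{0\}$. Suppose that a linear map $R:E_j\to\mathbb C$ satisfies
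$$
(\omega\cdot a)\,R(G)=R(\nabla_aG)\qquad\text{for all }a\in\mathbb R^{\mathrm p},\ G\in E_j' .
$$
Then $R=0$.

*Proof.* (i) Let a functional $R$ on $E_{i-1,b+1}$ vanish on these spaces. Define the tensor-valued polynomial
$$
\Pi(A)=R\big\{(\tfrac12\operatorname{tr}As)^{i-1}v^{\otimes(b+1)}\big\}.
$$
By (4.6), $\Pi(A)[Aa,\cdot]=0$ for all $a$. Hence $\Pi$ vanishes at invertible $A$, and therefore identically. Polarization gives $R=0$.

(ii) For $b\le q+1$, put
$$
\Pi_b(A)=\frac{1}{(j-b)!}\,R\big\{(\tfrac12\operatorname{tr}As)^{j-b}v^{\otimes b}\big\},
$$
with $\Pi_b=0$ if $b>j$. The hypothesis and (4.6) give $(\omega\cdot a)\Pi_b(A)=-\Pi_{b+1}(A)[Aa,\cdot]$ for $b\le q$. For invertible $A$ it follows that
$$
\Pi_b(A)=\Pi_0(A)\,(-A^{-1}\omega)^{\otimes b},\qquad b\le q+1 .
\tag{4.7}
$$

For a dense set of $A$, the eigenvalues are simple and every eigenvector $w$ satisfies $w\cdot\omega\ne0$. Apply (4.7), with $b=q+1$, to $A-\tau I$, and evaluate on $w^{\otimes(q+1)}$. The left side is a polynomial in $\tau$. Hence $\tau\mapsto\Pi_0(A-\tau I)$ vanishes to order at least $q+1$ at each of the $\mathrm p$ eigenvalues.

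The degree of this polynomial is at most $k<\mathrm p(q+1)$, so it is zero. Thus $\Pi_0=0$, and (4.7) gives $R=0$. ∎

### 4.4 Moments as side information

Let $e=k+1+q$, and let $\mathcal Q$ consist of the monomials of degree $k+1$ in $s$. The derivatives of $K_\lambda$ of order at most $k$ at $\eta(\theta)$ then do not depend on $\lambda$. Neither do the first $k$ moments of $X_1$. Since the score is affine in $X_1$, the models have a common value of $\mathsf M_k$.

Assume (4.5), and let $\mathfrak a_j$ be the ideal generated by $E_j$. Apply Lemma 4.2(i), and then apply Lemma 4.2(ii) and Lemma 4.3(i) a total of $q+1$ times. This shows that
$$
\mathfrak a_{k+1}\ \text{is}\ o(n^{-k-1}).
\tag{4.8}
$$

Fix a test function $\chi$ on $\Lambda'$ with integral one. For $G$ whose coefficients do not depend on $\lambda$, write $[G]=\int\chi\,\langle G\rangle\,d\lambda$. Let $\sigma_i^0$ be $\sigma_i$ at $\lambda=0$. We have $\sigma_i-\sigma_i^0=\sum_a\lambda_a\nabla_iF_a\in\mathfrak a_{k+1}$. Hence (4.4) and (4.8) give
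$$
\partial_i[G]=[\nabla_iG]+n[\sigma_i^0G]+o(n^{-k}).
\tag{4.9}
$$

Call a sequence $R_n$ of distributions on $O$ *rigid* if $R_n=r_n+o(1)$ with all $r_n$ in one finite-dimensional space. Every such space below is constructed from $O$ and the models alone. It does not depend on $T_n$, $f$, $\Lambda'$ or $\chi$.

Rigidity is preserved by sums, by differentiation, and by multiplication by fixed smooth functions or bounded scalars. Also, if every $\partial_iR_n$ is rigid, then so is $R_n$. Indeed, on a cube there are continuous linear operators $H_i$ on distributions such that $R-\sum_iH_i\partial_iR$ is constant for every $R$.

We claim that, for $j=k+1,k,\dots,0$,
$$
n^j[G]\ \text{is rigid for every }G\in\mathfrak a_j\text{ not depending on }\lambda .
\tag{4.10}
$$
For $j=k+1$ this is (4.8). Suppose that it holds for $j+1$. Fix a monomial $v^\beta$, and define a distribution $R_n$ with values in the dual of $E_j$ by
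$$
R_n(G)=n^j[v^\beta G].
$$
If $G\in E_j'$, then $\sigma_i^0v^\beta G\in\mathfrak a_{j+1}$. By (4.9) and $\nabla_iv=0$,
$$
\partial_iR_n(G)-R_n(\nabla_iG)\quad\text{is rigid for all }i\text{ and all }G\in E_j' .
$$

Write these expressions as $\mathcal A(\partial)R_n$, where $\mathcal A$ is a matrix of polynomials. By Lemma 4.3(ii), $\mathcal A(\omega)$ is injective for every complex $\omega\ne0$. Its maximal minors therefore have no common zero outside the origin.

By the Nullstellensatz, the ideal of these minors contains all monomials $\omega^\gamma$ of some degree $D$. Cramer's rule then gives polynomial matrices $\mathcal B_\gamma$ with $\mathcal B_\gamma(\omega)\mathcal A(\omega)=\omega^\gamma I$. Hence all derivatives of $R_n$ of order $D$ are rigid, and so is $R_n$.

Every monomial in $(s,v)$ that belongs to $\mathfrak a_j$ lies in $v^\beta E_j$ for some $\beta$, or else lies in $\mathfrak a_{j+1}$. Only finitely many monomials contribute to $[G]$. This proves (4.10).

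Taking $j=0$ and $G=1$ shows that $[1]$ is rigid. Since $[1]\to f$, we conclude that $f$ belongs to a finite-dimensional space $\mathcal V_O$ determined by $O$ and the models.

The functions $f_b(\theta)=b^{-1}\sinh(b\theta^1)$, $0<b<1$, are linearly independent on every cube. We can therefore fix $b$ such that $f_b\notin\mathcal V_O$ for each of the countably many cubes $O$ with rational vertices. Take
$$
(f_b(\theta),\theta^2,\dots,\theta^{\mathrm p})\in\Theta
$$
as the parameter of the models. The family remains regular and retains a common $\mathsf M_k$.

If (3.1) failed, the first coordinates of a sequence of near-minimizers would satisfy (4.5) with $f=f_b$, for some $\Lambda'$ and some rational cube $O$. This is a contradiction, and Theorem 3.1 follows for $\mathsf M_k$.

### 4.5 Finite jets as side information

For $\mathrm p\ge2$, the case $k=1$ just proved also covers $\mathsf J_r$. Let $\mathrm p=1$, $e=2$ and $f(\theta)=\theta$.

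Identify $y$ with the linear functional on polynomials in $x$ given by $y[1]=0$ and $y[x^i]=y_i$. Identify $\zeta$ with a functional in the same way, but with $\zeta[1]=1$. Put
$$
w_i=y[(x-\theta)^i],\qquad 1\le i\le m .
$$
These form a basis of the linear forms in $y$. We have $w_1=v$, and for $i\ge2$,
$$
\nabla w_i=-i\,w_{i-1},\qquad w_i-v^i=(\zeta-\eta(t))[(x-\theta)^i]\in\mathfrak m .
$$

**Lemma 4.4.** Suppose that $\mathcal Q$ contains all products $s_is_j$ and that (4.5) holds. Then $\mathfrak n^2$ is $o(n^{-1})$, and
$$
\partial_\theta\langle w_i\rangle=-i\,\langle w_{i-1}\rangle+o(n^{-1}),\qquad 2\le i\le m .
\tag{4.11}
$$

*Proof.* By Lemma 4.2(i), $\mathfrak m^2$ is $o(n^{-3})$. By (4.2), each $\nabla s_i$ is divisible by $v$, and
$$
\nabla(s_2^2)=-4vs_2,\qquad\nabla(s_2s_i)=-2vs_i+s_2\nabla s_i .
$$
Lemma 4.2(ii) therefore shows that $\mathfrak m\mathfrak n$ is $o(n^{-2})$.

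For $G\in\mathfrak n$, (4.1) shows that $\langle G\rangle$ and $\langle\nabla G\rangle$ are $O(n^{-1/2})$. Hence $\sigma\mathfrak n$ is $o(n^{-1})$ by (4.4).

Modulo $\mathfrak m$ we have $\sigma=gv+O(v^2)$ with $g>0$, so $\mathfrak n$ is generated by $\mathfrak m$ and $\sigma$. Thus $\mathfrak n^2=\mathfrak m\mathfrak n+\sigma\mathfrak n$ is $o(n^{-1})$.

Finally, apply (4.4) to $G=w_i-v^i$. Since $\sigma G\in\mathfrak m\mathfrak n$ and $v^i\in\mathfrak n^2$, we obtain (4.11). ∎

Take $m=r+1$. Let $\mathcal Q$ consist of the products $s_is_j$ and the polynomial
$$
Q_0(\zeta)=\zeta[(x-t)^m].
$$
This polynomial vanishes on the curve $\eta(\mathbb R)$, and its differential at $\eta(\theta)$ is $w_m$. The form $w_m$ annihilates $\eta^{(j)}(\theta)$ for $1\le j\le r$. For these $j$,
$$
\mathbb E_{\lambda,\theta}[l_j(\theta)]=\eta^{(j)}(\theta)\cdot\partial K_\lambda(\eta(\theta))-(K_0\circ\eta)^{(j)}(\theta)
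$$
therefore does not depend on $\lambda$. The models have a common $\mathsf J_r$.

Suppose that (4.5) holds. Since $Q_0-w_m\in\mathfrak n^2$, Lemmas 4.2(i) and 4.4 give $\langle w_m\rangle=o(n^{-1})$. By (4.11) and downward induction, $\langle w_i\rangle=o(n^{-1})$ for all $i$. Hence $\mathfrak n$ is $o(n^{-1})$. But then (4.5) and (4.4) give
$$
1=\partial_\theta\langle1\rangle+o(1)=n\langle\sigma\rangle+o(1)=o(1).
$$
This contradiction completes the proof of Theorem 3.1. ∎

## 5 Proof of Theorem 3.2

All bounds in this section are uniform over a regular family and over $\theta\in\Theta_0$. Put $\bar\ell=\ell_n/n$ and $\xi=d\bar\ell-\mathbb E_\theta\, d\bar\ell$. Let $\|\cdot\|$ be the $C^j(\Theta)$ norm for a sufficiently large fixed $j$. Assumption [R1] and the Rosenthal and Sobolev inequalities give
$$
\mathbb E_\theta\|\xi\|^r=O(n^{-r/2})\qquad\text{for every }r .
\tag{5.1}
$$
For small fixed $\varepsilon$, let $\mathcal G=\{\|\xi\|\le\varepsilon\}$. The probability of $\mathcal G^c$ decays faster than every power of $n$.

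Let $\hat\theta$ be a measurable maximizer of $\ell_n$. On $\mathcal G$, [R2] gives $|\hat\theta-\theta|\le\varepsilon/c$. Moreover, $\hat\theta$ is the unique zero of $d\bar\ell$ near $\theta$, and it is nondegenerate. The same holds with $\xi$ replaced by $\tau\xi$, $0\le\tau\le1$.

By the implicit function theorem, a smooth function of $\hat\theta$ and of finitely many derivatives of $\bar\ell$ at $\hat\theta$ has a Taylor expansion in $\xi$ on $\mathcal G$. Its terms are polynomials in the derivatives of $\xi$ at $\theta$. The remainder after the terms of degree less than $r$ is $O(\|\xi\|^r)$.

Each estimator below is set to $0$ unless $\hat\theta$ is a nondegenerate interior maximizer, and is then projected onto $\Theta$. For small $\varepsilon$ and large $n$, neither modification acts on $\mathcal G$. We may therefore compute the bias from these expansions.

### 5.1 Determinant weights: part (ii)

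We first identify the cumulants that $\mathsf M_k$ determines.

**Lemma 5.1.** Consider a joint moment or cumulant, under $P_\theta$, of $a$ variables $l_\alpha(\theta)$ with $|\alpha|\ge2$ and $b$ variables $l_\alpha(\theta)$ with $|\alpha|=1$. If $2a+b\le2k+1$, then it is determined by $\mathsf M_k$.

*Proof.* It suffices to treat moments, by induction on $a+b$. If $a+b\le k$, the moment is a derivative of a function in $\mathsf M_k$. Otherwise $b\ge1$, and we use
$$
\mathbb E_\theta[l_iG]=\partial_i\mathbb E_\theta[G]-\mathbb E_\theta[\partial_iG].
$$
Each moment on the right has one factor fewer, and its value of $2a+b$ is no larger. ∎

Let $q=\lfloor k/\mathrm p\rfloor$ and $V(t)=-\partial^2\bar\ell(t)$. For smooth $f$, define
$$
\Phi_f=f(\hat\theta)\,\{\det V(\hat\theta)\}^q .
$$
Write $Y$ for the first derivatives of $\bar\ell$ at $\theta$, and $H$ for its higher derivatives there. Changing $Y$ adds a linear function to $\bar\ell$. This leaves $V(\cdot)$ unchanged and moves $\hat\theta$ with derivative $V^{-1}$. Hence
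$$
\partial_Y^b\Phi_f\big|_{Y=0}=(V^{-1}\partial_t)^b\{f\,(\det V)^q\}\big|_{t=\theta}.
$$

Each application of $V^{-1}\partial_t$ lowers the power of $\det V$ by at most two and lowers the degree of homogeneity by one. If $2b\le q$, the right side is therefore a polynomial in $H$ of degree $\mathrm pq-b\le k-b$. It follows that
$$
\partial_H^a\partial_Y^b\Phi_f\big|_{Y=0}=0\qquad\text{if }2b\le q\text{ and }a+b>k .
\tag{5.2}
$$

Expand $\Phi_f$ in $\xi$ and take expectations. A term of degree $a$ in $H-\mathbb E_\theta H$ and degree $b$ in $Y$ gives a sum over partitions of its factors into blocks of size at least two. A block of size $j$ contributes $n^{1-j}$ times a cumulant of one observation.

Suppose that one block, with degrees $(a_0,b_0)$, is not covered by Lemma 5.1. Then $2a_0+b_0\ge2k+2$, so $a+b>k$. By (5.2), the term vanishes unless $b>q/2$. In that case its power of $n^{-1}$ is an integer which is at least
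$$
(a_0+b_0-1)+\frac{b-b_0}2\;\ge\;k+\frac b2\;>\;k+\frac q4 .
$$
This power is therefore at least $e'=k+1+\lfloor k/(4\mathrm p)\rfloor$.

For $k\ge1$, the Taylor coefficients depend on the model only through $\mathbb E_\theta H$, which $\mathsf M_k$ determines. For $k=0$ only the leading term $f(\theta)$ is needed. Thus
$$
\mathbb E_\theta[\Phi_f1_{\mathcal G}]=(\det g)^qf+\sum_{1\le j<e'}n^{-j}\mathcal D_jf+O(n^{-e'}),
$$
where the linear differential operators $\mathcal D_j$ are determined by $\mathsf M_k$. Define, coordinatewise,
$$
f_0(\theta)=(\det g)^{-q}\theta,\qquad f_j=-(\det g)^{-q}\sum_{i=1}^j\mathcal D_if_{j-i}.
$$
The rule $\sum_{j<e'}n^{-j}\Phi_{f_j}$ has order $e'$.

### 5.2 Fisher information alone: part (i)

Let $B_n=g^{-1}d\bar\ell$ and $\hat V=V(\hat\theta)$. Define
$$
\tilde\theta_n=\hat\theta+\frac1{2n}\,\hat V^{-1}g(\hat\theta)\;\partial^2B_n(\hat\theta)[\hat V^{-1}].
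\tag{5.3}
$$
This uses only $\Psi_n$ and $g$.

Write $\kappa_{abc}=\mathbb E_\theta[l_{abc}]$ and $\kappa_{ab,c}=\mathbb E_\theta[l_{ab}l_c]$, and sum over repeated indices. The expansion of $\hat\theta$ in $\xi$ gives the formula of Cox and Snell [5],
$$
\mathbb E_\theta\hat\theta^i-\theta^i=n^{-1}g^{ia}g^{bc}\big(\kappa_{ab,c}+\tfrac12\kappa_{abc}\big)+O(n^{-2}).
$$
At $\xi=0$, the $i$th coordinate of the correction in (5.3) equals
$$
n^{-1}g^{ia}g^{bc}\big(\partial_cg_{ab}+\tfrac12\kappa_{abc}\big).
$$
Its linear term in $\xi$ has mean zero, so its expectation differs from this value by $O(n^{-2})$. Since $\partial_cg_{ab}=-\kappa_{abc}-\kappa_{ab,c}$, the two $n^{-1}$ terms cancel. Thus (5.3) has order $2$.

### 5.3 A scalar parameter: part (iii)

The case $k=0$ is contained in (ii), so let $k\ge1$. Put $h=1/n$ and $Z_j=\bar\ell^{(j)}$. The leading term of the estimator will be
$$
\int_{-1}^{\hat\theta}c(t)\,Z_1(t)^k\,dt,
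$$
where the weight $c$ solves a Volterra equation.

*The known quantities.* Put $b_j(t,\theta)=\mathbb E_\theta[\partial_t^jp_t/p_t]$. Define $\beta_j(t,\theta)$ by the formal identity
$$
\sum_{j\ge1}\beta_j\frac{z^j}{j!}=\log\Big(1+\sum_{j\ge1}b_j\frac{z^j}{j!}\Big).
$$
Thus $\beta_1=\mathbb E_\theta Z_1$ and $\xi=Z_1-\beta_1$. We use three facts.

(a) Every $\beta_j$ vanishes at $t=\theta$, because every $b_j$ does.

(b) For $j\le k$, the function $\beta_j$ is determined by $\mathsf M_k$. Indeed, $\partial^jp_t/p_t$ is a polynomial of degree $j$ in the derivatives of $\log p_t$.

(c) For *every* $j$, the derivatives of $\beta_j$ of order at most $k$ on the diagonal are determined by $\mathsf M_k$.

To see (c), note that for $1\le i\le k$,
$$
\partial_\theta^ib_j(t,\theta)\big|_{\theta=t}=\int\frac{\partial^ip_t\,\partial^jp_t}{p_t}\,d\nu=\partial_\theta^jb_i(t,\theta)\big|_{\theta=t}.
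$$
The right side is known. Differentiating along the diagonal gives the remaining derivatives of $b_j$ of order at most $k$, and hence those of $\beta_j$.

*The estimator.* Let $Z$ be a smooth function with a distinguished nondegenerate zero, and let $t(x)$ be the nearby zero of $Z+x$. For smooth $F$, set
$$
\mathcal I_d(F,Z)=\partial_x^d\Big|_{x=0}\int_{-1}^{t(x)}F(t)\{Z(t)+x\}^k\,dt .
$$
The distinguished zero is $\hat\theta$ for $Z_1$, and $\theta$ for $\beta_1(\cdot,\theta)$. Since the integrand vanishes at the upper limit,
$$
\partial_\tau\mathcal I_d(F,Z+\tau\xi)=\mathcal I_{d+1}(F\xi,Z+\tau\xi).
\tag{5.4}
$$
The $k$th derivative of the integral in $x$ is $k!\int_{-1}^{t(x)}F$. Consequently, for $d>k$, $\mathcal I_d(F,Z)$ involves only the derivatives of $F$ of order at most $d-k-1$ at the zero.

Define polynomials $C_{i,d}$ by
$$
\exp\Big\{\sum_{j\ge2}h^{j-1}z_j\frac{x^j}{j!}\Big\}=\sum_{i,d\ge0}h^ix^d\,C_{i,d}(z_2,z_3,\dots).
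$$
Each monomial of $C_{i,d}$ has $d-i$ factors, whose indices sum to $d$. In particular, $C_{i,d}=0$ for $d>2i$. For a smooth weight $c$, set
$$
T[c]=\sum_{i=0}^{2k}h^i\sum_d\mathcal I_d\big(c\,C_{i,d}(Z_2,Z_3,\dots),\,Z_1\big),
$$
$$
(\mathcal K_ic)(\theta)=\sum_d\mathcal I_d\big(c\,C_{i,d}(\beta_2,\beta_3,\dots),\,\beta_1\big),
$$
where each $\beta_j$ is evaluated at $(\cdot,\theta)$.

**Lemma 5.2.** The operators $\mathcal K_0,\dots,\mathcal K_{2k}$ are determined by $\mathsf M_k$, and
$$
\mathbb E_\theta\big[T[c]\,1_{\mathcal G}\big]=\sum_{i=0}^{2k}h^i(\mathcal K_ic)(\theta)+O(h^{2k+1}).
\tag{5.5}
$$

*Proof.* The terms of $\mathcal K_i$ with $d\le k$ are known by (b). A term with $d>k$ involves at most $d-k-1$ derivatives of a product of $d-i$ factors $\beta_j$. By (a), each factor must receive at least one derivative. No factor can then receive more than
$$
(d-k-1)-(d-i-1)=i-k\le k
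$$
derivatives. The term is therefore known by (c).

For (5.5), put $r=4k+2$. Taylor's formula and (5.4) give, on $\mathcal G$,
$$
T[c]=\sum_{i\le2k}\sum_d\sum_{j<r}\frac{h^i}{j!}\,\mathcal I_{d+j}\big(c\,C_{i,d}(Z)\,\xi^j,\,\beta_1\big)+O(\|\xi\|^r).
\tag{5.6}
$$
The ma $\mathcal I_{d+j}(\cdot,\beta_1)$ are deterministic and linear, so the expectation passes inside them.

The series $\sum_{j\ge1}h^{j-1}Z_jx^j/j!$ is the Taylor series of $\ell_n(t+hx)-\ell_n(t)$. Independence therefore gives the following identity of formal series in $x$:
$$
\mathbb E_\theta\exp\Big\{x\xi+\sum_{j\ge2}h^{j-1}Z_j\frac{x^j}{j!}\Big\}
=\exp\Big\{\sum_{j\ge2}h^{j-1}\beta_j\frac{x^j}{j!}\Big\}.
$$
Comparing the coefficients of $x^D$, we obtain the finite identity
$$
\sum_i\sum_{d+j=D}\frac{h^i}{j!}\,\mathbb E_\theta[C_{i,d}(Z)\,\xi^j]=\sum_ih^iC_{i,D}(\beta).
$$
By (5.1), the terms with $i>2k$ or $j\ge r$ are $O(h^{2k+1})$, together with their derivatives in $t$. Substituting into (5.6), for the finitely many values of $D$ that occur, proves (5.5). ∎

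*The weight.* Let $\mathcal C$ be the space of smooth functions on $[-1,1]$ that vanish on $[-1,-3/4]$. Each $\mathcal K_i$ maps $\mathcal C$ into itself, and
$$
(\mathcal K_0c)(\theta)=\int_{-1}^\theta c(t)\,\beta_1(t,\theta)^k\,dt .
$$
On the diagonal, $\beta_1=0$ and $\partial_\theta\beta_1=g$. For $c,f\in\mathcal C$, the equation $\mathcal K_0c=f$ is therefore equivalent to
$$
k!\,g(\theta)^kc(\theta)+\int_{-1}^\theta c(t)\,\partial_\theta^{k+1}\{\beta_1(t,\theta)^k\}\,dt=f^{(k+1)}(\theta).
$$
This is a Volterra equation of the second kind with a smooth kernel. It has a unique solution in $\mathcal C$, and each derivative of the solution is bounded uniformly over the regular family.

Choose $f\in\mathcal C$ with $f(\theta)=\theta$ on $\Theta_0$, and define
$$
c_0=\mathcal K_0^{-1}f,\qquad c_i=-\mathcal K_0^{-1}\sum_{j=1}^i\mathcal K_jc_{i-j},\qquad 1\le i\le2k .
$$
By Lemma 5.2, $T[\sum_{i\le2k}h^ic_i]$ is a rule based on $\mathsf M_k$ and has order $2k+1$. ∎

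## 6 Proofs of the remaining results

*Proof of Corollary 3.4.* In the family of Theorem 3.1, the bias is continuous in $(\lambda,\theta)$ for each $n$. Suppose that it were $O(\varepsilon_nn^{-e})$ at every point. Baire's theorem would then give a nonempty open set on which this bound is uniform, contrary to (3.1). ∎

*Proof of Proposition 3.5.* By (5.1), Assumption [A1] of [22] holds. Proposition 7.2 of that paper, together with localization, gives
$$
\int|\vartheta-\theta|^j\,\mu_n(d\vartheta)=O(n^{-j/2})
$$
in $L^r(P_\theta)$ for all $j$ and $r$. We work on $\mathcal G$, and all orders below are in $L^1$.

Put $x=\vartheta-\hat\theta$ and $M_j=\mu_n(x^{\otimes j})$. Then $\mu_n(|x|^j)=O(n^{-j/2})$. We have $B_n(\hat\theta)=0$, and the matrix
$$
A=-\partial B_n(\hat\theta)=g^{-1}(\hat\theta)\hat V
$$
is close to the identity.

The generator of (1.1) is $n/2$ times $B_n^i\partial_i+n^{-1}g^{ij}\partial_i\partial_j$. Apply invariance to $x^{\otimes j}$, $j=1,2,3$, multiplied by an interior cutoff that equals one near $\theta$. By localization, removing the cutoff causes an error smaller than every power of $n^{-1}$. Expanding $B_n$ and $g^{-1}$ at $\hat\theta$ gives
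$$
\begin{aligned}
AM_1&=\tfrac12\partial^2B_n(\hat\theta)[M_2]+O(|M_3|+n^{-2}),\\
AM_2+M_2A^{\mathsf T}&=2n^{-1}g^{-1}(\hat\theta)+O(|M_3|+n^{-1}|M_1|+n^{-2}),\\
M_3&=O(n^{-1}|M_1|+n^{-2}).
\end{aligned}
$$

The first line gives $M_1=O(n^{-1})$, and the third then gives $M_3=O(n^{-2})$. Since $A\hat V^{-1}=g^{-1}(\hat\theta)$, the second gives $M_2=n^{-1}\hat V^{-1}+O(n^{-2})$. Returning to the first line, we find
$$
\hat\theta+M_1=\tilde\theta_n+O(n^{-2}),
$$
with $\tilde\theta_n$ as in (5.3). Section 5.2 completes the proof. ∎

*Proof of Proposition 3.6.* Use the family of Section 4.1 with $m=2$, $e=2$ and $\mathcal Q=\{s_2^2\}$. It has a common precontrast. Suppose that the conclusion fails along a subsequence.

Let $\delta_n$ denote the bias, and put
$$
R_n=\sqrt n\,(T_n-\theta)-\frac{\ell_n'(\theta)}{\sqrt n\,g}.
$$
Since $\mathbb E[(T_n-\theta)\ell_n'(\theta)]=1+\partial_\theta\delta_n$,
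$$
\mathbb E R_n^2=n\,\mathbb E(T_n-\theta)^2-\frac1g-\frac{2\,\partial_\theta\delta_n}g .
$$
Integrating against nonnegative test functions shows that $\mathbb ER_n^2\to0$ locally in $L^1(d\lambda\,d\theta)$.

With $N$ as in Section 4.2, Gaussian integration by parts gives
$$
n\,\partial_xu(0)=\mathbb E[\sqrt n\,(T_n-\theta)N]=\frac{\eta'(\theta)}g+\mathbb E[R_nN].
$$
The forms $w_1$ and $w_2$ take the values $1$ and $0$ at $\eta'(\theta)$. Hence $n\langle w_1\rangle\to1/g$ and $n\langle w_2\rangle\to0$ in the sense of distributions. Equation (4.11) with $i=2$ now yields $0=-2/g$, a contradiction. ∎
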